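# Adaptive Gaussian Mixing at No Extra Privacy Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian sketch with additive noise is differentially private, and it needs less noise when the data matrix is well conditioned. Lev et al. (2025) bound its Rényi privacy curve given a lower bound on the smallest eigenvalue, and spend additional privacy budget when that eigenvalue must be estimated. We give two adaptive mechanisms that satisfy the same curve with no estimation step. The first adds noise only along weak directions of the data, with at most 0.385 times the earlier variance. The second needs no bound on the rows and is private at every positive noise level. On data with small leverage scores, it reproduces the ordinary sketch with exponentially less noise. For both mechanisms we determine the exact Rényi curve, and the exact $(\varepsilon,\delta)$ guarantee whenever $\delta\le\min\{1,\varepsilon\}/250$. We also prove lower bounds on the noise, which match up to a factor 1.047 for the first mechanism and exactly for the second.

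## 1 Introduction

Sketching compresses a data matrix $X\in\mathbb R^{n\times d}$ into a few random combinations of its rows, and this randomness can also provide differential privacy (DP). The *Gaussian mixing mechanism* releases

$$\mathsf SX+\sigma\xi,\qquad \mathsf S\sim\mathcal N(0,I_{k\times n}),\quad \xi\sim\mathcal N(0,I_{k\times d}).\tag{GaussMix}$$

Suppose the rows of $X$ have norm at most 1 and $\sigma^2+\lambda_{\min}(X^\top X)\ge\gamma$. Lev et al. (2025, Lemma 1) show that GaussMix then satisfies Rényi DP (RDP) at every order $\alpha\in(1,\gamma)$, with parameter

$$\varphi(\alpha;k,\gamma)=\frac{k\alpha}{2(\alpha-1)}\log\Big(1-\frac1\gamma\Big)-\frac{k}{2(\alpha-1)}\log\Big(1-\frac\alpha\gamma\Big).$$

The smallest eigenvalue is itself sensitive. Their algorithm ModifiedGaussMix therefore estimates it, with noise of scale $\eta$, before choosing $\sigma$. Their main theorem (Theorem 1) gives $(\tilde\varepsilon,\delta)$-DP for $\gamma>5/2$, where

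$$\tilde\varepsilon=\frac{\sqrt{2\log(3.75/\delta)}}{\eta}+\min_{1<\alpha<\gamma}\Big\{\varphi(\alpha;k,\gamma)+\log\Big(1-\frac1\alpha\Big)+\frac{\log(3/(\alpha\delta))}{\alpha-1}\Big\}.\tag{1}$$

This paper removes the first term of (1) and lowers the noise at the same time.

**Intuition.** The rows of the sketch are Gaussian, so privacy depends only on how far one record moves their covariance. Setting $\sigma^2=\gamma-\lambda_{\min}$ directly moves it too far. If one record turns $X^\top X=\mathrm{diag}(0,1,\dots,1)$ into $I$, the output variance changes in $d-1$ directions. We avoid this in two ways. The first is to lift each eigenvalue separately. The second is to limit how much each record may add to the log-determinant of the covariance.

**Contributions.**

- **An extremal lemma.** Among centered Gaussians with bounded symmetrized KL divergence, a rank-one change of covariance is the least private (Lemma 1). This yields exact privacy curves even when one record changes the covariance in every direction.
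- **Better privacy and less noise on every dataset.** SpectralMix has RDP curve exactly $\varphi$, with no assumption on $\lambda_{\min}$ (Theorem 1). Its noise is nearly optimal, instance by instance, among deterministic choices of the noise covariance (Theorem 2).
- **Leverage in place of the smallest eigenvalue.** BudgetMix has the same curve for unbounded data and every $\sigma>0$. If the rows have norm at most 1 and leverage at most $1/N$, it coincides with GaussMix already at $\sigma^2=N/(e^{N/\gamma}-1)$ (Theorem 3). Its exact threshold is optimal among all mechanisms (Theorem 4).

**Organization of the Paper.** Sections 2 and 3 cover earlier work and definitions. Section 4 states the results, and Section 5 applies them to least squares. Complete proofs are in the appendices.

## 2 Related Work

Blocki et al. (2012) showed that Gaussian sketches are private. Sheffet (2017, 2019) developed them for regression, and Lev et al. (2025) gave the Rényi analysis. The subsequent Iterative Hessian Mixing and Fast Mixing algorithms (Lev et al., 2026a,b) still calibrate isotropic noise through a private eigenvalue estimate. Wei et al. (2023) found the exact $(\varepsilon,\delta)$ curve of the non-adaptive sketch in terms of leverage, and adapt to the data by propose-test-release. We attain that non-adaptive curve with adaptive mechanisms.

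Sampling from a Gaussian whose covariance is a stable statistic is the Gaussian sampling mechanism of Alabi et al. (2023). The closest predecessor of BudgetMix is the estimator of Brown, Hopkins and Smith (2023), which down-weights rows of high leverage. Zare Moayedi et al. (2026) use pruning, a test and determinant bounds for private Gaussian sampling. The method of Brown et al. needs no additive noise, but it may abort, loses constant factors and gives only approximate DP. Under RDP some noise is unavoidable, and Theorem 4 determines how much. Logarithmic dependence on the noise floor is familiar from private preconditioning (Kamath et al., 2019).

Several techniques are borrowed:

- SpectralMix uses a smooth upper envelope in the spirit of Nissim et al. (2007), and the classical argument that Lipschitz functions are Frobenius-Lipschitz on matrices (Kittaneh, 1985). Ganesh et al. (2023) floor Hessian eigenvalues in private Newton methods.
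- The charges in BudgetMix resemble Aumann–Shapley (1974) cost shares, and its stopping rule resembles individual privacy filters (Feldman and Zrnic, 2021).
- Comparing gamma sums by adding two exponential variables and locating the mode follows Bock et al. (1987) and Székely and Bakirov (2003).

## 3 Preliminaries

**Basic Notation.** The rows of $X$ are $x_1,\dots,x_n$, and $A=X^\top X$. Scalar functions act on symmetric matrices through their eigenvalues. We say that $X$ has *row bound* $C$ if $\|x_i\|\le C$ for all $i$. Throughout, $k\ge1$ is an integer, $\gamma\ge2$, and

$$\mu=\frac{\gamma}{\gamma-1},\qquad r=\log\mu,\qquad b=\sqrt{\gamma(\gamma-1)}.$$

Comparing the geometric, logarithmic and arithmetic means of $\gamma-1$ and $\gamma$ gives $b\le 1/r\le\gamma-\frac12$.

**Differential Privacy.** As in Lev et al. (2025), two datasets are neighbors if one is obtained from the other by zeroing a row. Let

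$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q\Big(\frac{dP}{dQ}\Big)^{\alpha},\qquad H_\varepsilon(P\|Q)=\sup_E\,\{P(E)-e^\varepsilon Q(E)\}.$$

A mechanism is $(\alpha,\rho)$-RDP (Mironov, 2017) if its output laws satisfy $D_\alpha\le\rho$ on all ordered pairs of neighbors. It is $(\varepsilon,\delta)$-DP if they satisfy $H_\varepsilon\le\delta$.

**The Reference Pair.** Take $P=\mathcal N(0,\mu)^{\otimes k}$ and $Q=\mathcal N(0,1)^{\otimes k}$. This pair describes the removal of a row of leverage $1/\gamma$ from a Gaussian sketch. Its log-likelihood ratio at $y$ is $\|y\|^2/(2\gamma)-kr/2$. Hence $D_\alpha(P\|Q)=\varphi(\alpha;k,\gamma)$, and $H_\varepsilon(P\|Q)$ equals

$$\delta_{k,\gamma}(\varepsilon)=\Pr\big[\chi^2_k>(\gamma-1)(2\varepsilon+kr)\big]-e^\varepsilon\Pr\big[\chi_k^2>\gamma(2\varepsilon+kr)\big].$$

Set

$$\varepsilon_0=\frac k2(\mu-1-r)+\mu-1\le\frac{k}{4(\gamma-1)^2}+\frac1{\gamma-1}.$$

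**Definition 1.** A mechanism is *$(k,\gamma)$-private* if it is $(\alpha,\varphi(\alpha;k,\gamma))$-RDP for all $\alpha\in(1,\gamma)$ and $(\varepsilon,\delta_{k,\gamma}(\varepsilon))$-DP for all $\varepsilon\ge\varepsilon_0$. It is *exactly* $(k,\gamma)$-private if, in addition, some pair of neighbors attains all of these bounds.

The restriction $\varepsilon\ge\varepsilon_0$ is immaterial for the usual values of $\delta$, as the next proposition shows. It is proved in Appendix B.

**Proposition 1.**

(a) For $0<\delta\le1/2$, a $(k,\gamma)$-private mechanism is $(\varepsilon,\delta)$-DP with

$$\varepsilon=\frac{k}{4(\gamma-1)^2}+\frac{\sqrt{k\log(1/\delta)}+\log(1/\delta)}{\gamma-1}.\tag{2}$$

(b) For $\varepsilon>0$ and $\delta\le\min\{1,\varepsilon\}/250$, an exactly $(k,\gamma)$-private mechanism is $(\varepsilon,\delta)$-DP if and only if $\delta_{k,\gamma}(\varepsilon)\le\delta$.

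## 4 Privacy Analysis of Adaptive Gaussian Mixing

For positive definite $\Sigma,\Sigma'$, define the symmetric quantity

$$J(\Sigma,\Sigma')=\mathrm{tr}(\Sigma'^{-1}\Sigma)+\mathrm{tr}(\Sigma^{-1}\Sigma')-2d.$$

**Lemma 1.** Suppose $J(\Sigma,\Sigma')\le b^{-2}$. Let $P=\mathcal N(0,\Sigma)^{\otimes k}$ and $Q=\mathcal N(0,\Sigma')^{\otimes k}$. Then

$$D_\alpha(P\|Q)\le\varphi(\alpha;k,\gamma)\quad(1<\alpha<\gamma),\qquad H_\varepsilon(P\|Q)\le\delta_{k,\gamma}(\varepsilon)\quad(\varepsilon\ge\varepsilon_0).$$

Equality holds if $\Sigma'^{-1}\Sigma$ has eigenvalues $\mu,1,\dots,1$.

*Proof sketch.* We concentrate the discrepancy in one eigenvalue while keeping $J$ fixed. For $D_\alpha$ this is a scalar inequality. For $H_\varepsilon$, the move increases the divergence once $\varepsilon$ exceeds the mode of a certain signed gamma sum, and that mode is at most $\varepsilon_0$. See Appendix A.

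### 4.1 Adapting the Noise

For $a\ge0$, let

$$\nu(a)=\max_{0\le w\le1}(1-w^2)(bw-a).$$

For $a\le b$ the maximizer is $w=(a+\sqrt{a^2+3b^2})/(3b)$. For $a\ge b$ we have $\nu(a)=0$.

> **Algorithm 1 (SpectralMix).**
> **Input:** $X$ with row bound 1, and parameters $k,\gamma$.
> **Output:** $\mathsf SX+\xi\,\nu(X^\top X)^{1/2}$, with $\mathsf S,\xi$ as in GaussMix.

A general row bound is handled by rescaling.

**Theorem 1.** SpectralMix is $(k,\gamma)$-private, and exactly so if $n\ge\gamma+1$. On every dataset, its noise covariance satisfies

$$\nu(A)\preceq\frac{2}{3\sqrt3}\,(bI-A)_+\preceq0.385\,(\gamma-\lambda_{\min}(A))_+\,I.$$

*Proof sketch.* The output covariance is $f(A)$, where $f(a)=a+\nu(a)$. The function $f$ is built to satisfy $|f(a)-f(a')|\le b^{-1}|a-a'|\sqrt{f(a)f(a')}$. This lifts without loss to $J(f(A),f(A'))\le b^{-2}\|A-A'\|_F^2$, so Lemma 1 applies. See Appendix C.

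**Comparison to Existing Literature.** Apply the RDP conversion of Canonne et al. (2020), which is the one used in (1). Theorem 1 then gives (1) with its first term deleted and $\log(3/(\alpha\delta))$ replaced by $\log(1/(\alpha\delta))$. Proposition 1(b) removes the conversion loss as well. For the recommended choice $\eta=\gamma/\sqrt k$, the deleted term is $\sqrt{2k\log(3.75/\delta)}/\gamma$, about $\sqrt2$ times the square-root term of (2).

Except with probability $\delta/3$, ModifiedGaussMix adds variance at least $(\gamma-\lambda_{\min})_+$ in every direction. SpectralMix adds at most 0.385 times this amount, and adds nothing along eigenvectors with eigenvalue at least $b$. The slope of $f$ lies in $[1/3,1]$, so the output covariance still determines $A$.

**Tightness of the Noise.** No other deterministic choice of noise covariance does much better on any dataset that has room for more records.

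**Theorem 2.** Let $V$ be any map from datasets with row bound 1 to positive semidefinite matrices. Suppose that $\mathsf SX+\xi V(X)^{1/2}$ is $(\alpha,\varphi(\alpha;k,\gamma))$-RDP for some $\alpha\in(1,\gamma)$, or $(\varepsilon,\delta_{k,\gamma}(\varepsilon))$-DP for some $\varepsilon\ge0$. If $X$ has at least $\gamma$ zero rows, then every unit eigenvector $v$ of $A$ satisfies

$$v^\top\nu(A)v\le\kappa\,v^\top V(X)v+\frac1{2\gamma},\qquad\kappa=\frac{2e}{3\sqrt3}<1.047.$$

The condition on zero rows is automatic when records may be added freely. The proof is in Appendix D.

### 4.2 Adapting the Weights

Theorem 2 assumes that every row keeps its full weight. Reducing the weights of atypical rows allows far less noise.

> **Algorithm 2 (BudgetMix).**
> **Input:** any $X\in\mathbb R^{n\times d}$, and parameters $k,\gamma$ and $\sigma>0$.
> 1. Start with all rows active, and raise $s$ from 0 to 1. Active rows have weight $w_i(s)=s$, and frozen rows keep their last weight. Put $M(s)=\sigma^2I+\sum_iw_i(s)x_ix_i^\top$.
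> 2. Freeze row $i$ when its charge $\int_0^s x_i^\top M(t)^{-1}x_i\,dt$ reaches $r$.
> 3. With $w=w(1)$, **output** $\mathsf S\,\mathrm{diag}(w)^{1/2}X+\sigma\xi$.

There are at most $n$ freezing events. Between them $M(s)$ is affine in $s$, so one simultaneous diagonalization gives the charges in closed form. The next event is then found by monotone scalar root finding.

For $N\ge1$, let $\mathcal G(N,C)$ be the set of datasets with row bound $C$ such that $Nx_ix_i^\top\preceq A$ for all $i$. The latter condition says that every leverage score $x_i^\top A^+x_i$ is at most $1/N$. Define

$$\sigma_N^2=\frac{NC^2}{\mu^N-1}\le\frac{NC^2}{e^{N/\gamma}-1}.$$

**Theorem 3.**

(a) For every $\sigma>0$, BudgetMix is exactly $(k,\gamma)$-private on all of $\mathbb R^{n\times d}$.

(b) If $\sigma\ge\sigma_N$ and $X\in\mathcal G(N,C)$, its output is $\mathsf SX+\sigma\xi$. More generally, for such $\sigma$, any subset of rows that forms a dataset in $\mathcal G(N,C)$ receives weight 1, whatever the other rows are.

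(c) For every $X$, at most $\gamma\log\det(I+A/\sigma^2)$ rows have weight below 1.

*Proof sketch.* Adding a record can only increase $M(s)$, so it can only decrease the other charges. The charges sum to $\log\det(M(1)/\sigma^2)$. Thus $M(1)$ increases, but its determinant grows by a factor of at most $\mu$. Lemma 1 then applies. See Appendix E.

**Comparison to Existing Literature.** When $\lambda_{\min}(A)$ is near zero, for example because a column is duplicated, the calibration of Lev et al. needs variance about $\gamma C^2$ however large $n$ is. Leverage is unaffected by duplicated columns and by invertible linear changes of the features. If $N=t\gamma$, variance $\gamma C^2\,t/(e^t-1)$ suffices for BudgetMix. A wrong guess of $N$ or $C$ may reduce some weights, but it does not affect privacy.

**Tightness of the Noise.** The threshold $\sigma_N$ cannot be lowered, even by non-Gaussian mechanisms.

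**Theorem 4.** Let $N\le n$ be a positive integer. Consider any mechanism on datasets with row bound $C$ that is $(\alpha,\varphi(\alpha;k,\gamma))$-RDP for all $\alpha\in(1,\gamma)$. If its output has the law of $\mathsf SX+\sigma\xi$ for every $X\in\mathcal G(N,C)$, then $\sigma\ge\sigma_N$.

The proof is in Appendix F.

## 5 Application: Differentially Private Ordinary Least Squares

Let $Z=(X,Y)\in\mathbb R^{n\times(d+1)}$ have row bound $C$, and let $\theta^*$ minimize $L(\theta)=\|Y-X\theta\|^2$. Apply either mechanism to $Z$, obtaining $(\tilde X,\tilde Y)$, and return $\hat\theta=(\tilde X^\top\tilde X)^{-1}\tilde X^\top\tilde Y$. By post-processing, $\hat\theta$ is $(k,\gamma)$-private.

**Corollary 1.** For $k\ge d+2$,

$$\mathbb E\,L(\hat\theta)\le\Big(1+\frac d{k-d-1}\Big)\Big(L(\theta^*)+B\,(1+\|\theta^*\|^2)\Big).$$

For SpectralMix, $B=0.385\,(\gamma C^2-\lambda_{\min}(Z^\top Z))_+$. For BudgetMix with $\sigma=\sigma_N$ and $Z\in\mathcal G(N,C)$, $B=\sigma_N^2$.

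*Proof.* We follow the standard computation for Gaussian sketches (see Bartan and Pilanci, 2023). The sketched rows are i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma\succ0$ and $0\preceq\Sigma-Z^\top Z\preceq BI$. Let $F(\theta)=(\theta,-1)^\top\Sigma(\theta,-1)$, with minimizer $\bar\theta$. Let $\Sigma_X$ be the leading $d\times d$ block of $\Sigma$.

The residual $\tilde Y-\tilde X\bar\theta$ is $\mathcal N(0,F(\bar\theta)I_k)$ and independent of $\tilde X$. Also, $\mathbb E(\tilde X^\top\tilde X)^{-1}=\Sigma_X^{-1}/(k-d-1)$. Therefore

$$\mathbb EF(\hat\theta)=F(\bar\theta)+\mathbb E(\hat\theta-\bar\theta)^\top\Sigma_X(\hat\theta-\bar\theta)=\Big(1+\frac d{k-d-1}\Big)F(\bar\theta).$$

Finally, $L\le F$ and $F(\bar\theta)\le F(\theta^*)\le L(\theta^*)+B(1+\|\theta^*\|^2)$. ∎

The corresponding additive term in Lev et al. (2025, Theorem 3) has $B$ of order $\gamma C^2$. Corollary 1 concerns this one-shot estimator only. We make no claim against specialized regression methods (Brown et al., 2024; Lev et al., 2026a).

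## 6 Discussion and Conclusion

A Gaussian sketch can adapt to the spectrum or to the leverage scores of its input and keep the privacy curve of the non-adaptive sketch. In both cases the adaptation is internal, so $\nu(A)$ and $w$ must not be released.

The exact $(\varepsilon,\delta)$ curve is proved only for $\varepsilon\ge\varepsilon_0$, and the analysis assumes exact arithmetic. Theorem 2 does not cover randomly chosen noise covariances. These may help when $k\gg d$, where one can first perturb the Gram matrix (Dwork et al., 2014). Extending the two mechanisms to fast structured sketches remains open.

## Appendix A: Proof of Lemma 1

After an invertible linear change of variables, $\Sigma'=I$ and $\Sigma=\mathrm{diag}(\lambda)$, where $\lambda$ lists the eigenvalues of $\Sigma'^{-1}\Sigma$. Let $j(t)=t+1/t-2$. Since $j(\mu)=b^{-2}$, the hypothesis becomes

$$\sum_ij(\lambda_i)\le j(\mu).\tag{3}$$

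In particular, $\lambda_i\le\mu$ for all $i$. Coordinates with $\lambda_i=1$ affect neither divergence, which proves the equality statement.

### A.1 Rényi divergence

Let $\psi_\alpha(t)=D_\alpha(\mathcal N(0,t)\|\mathcal N(0,1))$, where $\alpha=1$ denotes the KL divergence. Then

$$\psi_\alpha(t)=-\frac{\log t}2-\frac{\log(\alpha-(\alpha-1)t)}{2(\alpha-1)},\qquad\psi_1(t)=\frac{t-1-\log t}2.$$

For $1\le\alpha<\gamma$, this is finite on $(0,\mu]$. Differentiating gives $\psi_\alpha'=\rho\,j'$, where

$$\rho(t)=\frac{\alpha t}{2(1+t)(\alpha-(\alpha-1)t)}$$

is positive and increasing. Thus $\psi_\alpha(t)/j(t)$ is the average of $\rho$ between $1$ and $t$, with weight $|j'|$. This average is at most $\rho(1)$ for $t<1$. For $t>1$ it is at least $\rho(1)$ and increases with $t$.

Hence $\psi_\alpha(t)\le j(t)\psi_\alpha(\mu)/j(\mu)$ on $(0,\mu]$. By (3),

$$D_\alpha(P\|Q)=k\sum_i\psi_\alpha(\lambda_i)\le k\psi_\alpha(\mu)\qquad(1\le\alpha<\gamma).\tag{4}$$

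For $\alpha>1$, the right side is $\varphi(\alpha;k,\gamma)$.

### A.2 The mode of a signed gamma sum

Let $\mathsf E,\mathsf E'$ be standard exponential variables, independent of each other and of everything else. If $\mathsf W$ has density $p$ and $s\ne0$, then $\mathsf W+s\mathsf E$ has the continuous density

$$T_sp(x)=\int_0^\infty p(x-sy)e^{-y}\,dy.$$

The operators $T_s$ commute. For either sign of $s$, conditioning on $\mathsf W$ gives

$$\Pr[\mathsf W+s\mathsf E>x]-\Pr[\mathsf W>x]=s\,T_sp(x).\tag{5}$$

If $p$ is continuous, (5) shows that $T_sp$ is $C^1$ and

$$T_sp+s(T_sp)'=p.\tag{6}$$

For $\mathsf G\sim\mathrm{Gamma}(m,1)$, the form of the gamma density gives

$$\mathbb E[\mathsf G\,h(\mathsf G)]=m\,\mathbb E\,h(\mathsf G+\mathsf E).\tag{7}$$

**Lemma 2.** Let $\mathsf W=\sum_ls_l\mathsf G_l$ be a finite sum, with $s_l\neq0$ and independent $\mathsf G_l\sim\mathrm{Gamma}(m_l,1)$. If $\mathsf W$ has a $C^1$ density $u$, then $u'(x)\le0$ for all $x\ge\mathbb E\mathsf W-\min_ls_l$.

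*Proof.* Gamma laws are self-decomposable, and this property survives real scaling and convolution. Every self-decomposable law on $\mathbb R$ is unimodal (Yamazato, 1978). So $u$ has a global maximum $x_0$, with $u'(x_0)=0$ and $u'\le0$ on $[x_0,\infty)$.

By (7) and continuity, $xu(x)=\sum_lm_ls_lT_{s_l}u(x)$ for all $x$. Differentiating and using (6) gives $u+xu'=\sum_lm_l(u-T_{s_l}u)$. Put

$$\pi_l=m_l\Big(1-\frac{T_{s_l}u(x_0)}{u(x_0)}\Big).$$

Then $\pi_l\ge0$, because $T_{s_l}u$ is an average of values of $u$. At $x_0$, the second identity reads $\sum_l\pi_l=1$. The first reads $\mathbb E\mathsf W-x_0=\sum_l\pi_ls_l$, which is at least $\min_ls_l$. ∎

### A.3 The $(\varepsilon,\delta)$ bound

Write $H(\lambda)=H_\varepsilon(P\|Q)$, $m=k/2$ and $s_i=\lambda_i-1$. By Scheffé's lemma, $H$ is continuous. Under $P$, the log-likelihood ratio is

$$\mathsf L=\sum_i(s_i\mathsf G_i-m\log\lambda_i).$$

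Here $\mathsf G_i$ is the squared norm of column $i$ divided by $2\lambda_i$, so the $\mathsf G_i$ are i.i.d. $\mathrm{Gamma}(m,1)$.

**Step 1: derivatives.** Suppose $\lambda\ne(1,\dots,1)$, and let $p$ be the density of $\mathsf L$. The set where $dP/dQ=e^\varepsilon$ is a level set of a nonconstant quadratic, so it is null. By dominated convergence, $H=\int(dP-e^\varepsilon dQ)_+$ is $C^1$ near $\lambda$ and may be differentiated under the integral. For $s_i\ne0$, (7) and (5) give

$$\frac{\partial H}{\partial\lambda_i}=\frac1{\lambda_i}\mathbb E\big[(\mathsf G_i-m)\mathbf 1\{\mathsf L>\varepsilon\}\big]=\frac{ms_i}{\lambda_i}T_{s_i}p(\varepsilon)=m\,j'(\lambda_i)R_i,\tag{8}$$

where $R_i=\frac{\lambda_i}{1+\lambda_i}T_{s_i}p(\varepsilon)$. In dimension one, (8) is positive for $\lambda_1>1$ and every $\varepsilon\ge0$.

**Step 2: comparing two coordinates.** Assume (3) and $\varepsilon\ge\varepsilon_0$. Suppose $\lambda_1>1$ is the largest entry, and $\lambda_i$, with $i\neq1$, is the smallest entry different from 1. We claim that $R_1\ge R_i$.

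Let $u=T_{s_1}T_{s_i}p$, the $C^1$ density of $\mathsf L+s_1\mathsf E+s_i\mathsf E'$. This variable is a translate of a gamma sum whose smallest nonzero coefficient is $s_i$. By Lemma 2, $u'\le0$ on $[\mathbb E\mathsf L+s_1,\infty)$. By (4) with $\alpha=1$,

$$\mathbb E\mathsf L+s_1\le m(\mu-1-r)+\mu-1=\varepsilon_0.$$

So $u'(\varepsilon)\le0$. By (6), $T_{s_1}p=u+s_iu'$ and $T_{s_i}p=u+s_1u'$. Hence $T_{s_1}p(\varepsilon)\ge T_{s_i}p(\varepsilon)$. Since $t/(1+t)$ is increasing, the claim follows.

**Step 3: reduction to one coordinate.** Append an entry equal to 1, and reorder so that $\lambda_1\ge1$ is the largest entry. Among the entries with $i\ge2$ and $\lambda_i\ne1$, take all those of smallest value. Move them together toward 1, until they reach 1 or meet another entry. Meanwhile, increase $\lambda_1$ so that $\sum_ij(\lambda_i)$ stays constant.

In the interior of this move, $\lambda_1>1$ and the path is $C^1$. By (8) and Step 2,

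$$\frac{dH}{dt}=m\sum_{i\ge2\text{ moving}}\frac{d\,j(\lambda_i)}{dt}\,(R_i-R_1)\ge0,$$

since both factors in each term are nonpositive. After finitely many moves we reach $(\lambda_1,1,\dots,1)$ with $1\le\lambda_1\le\mu$. By Step 1, its value of $H$ is at most $H(\mu,1,\dots,1)=\delta_{k,\gamma}(\varepsilon)$. ∎

## Appendix B: Proof of Proposition 1

Let $s=\mu-1=1/(\gamma-1)$ and $m=k/2$. Let $\mathsf G\sim\mathrm{Gamma}(m,1)$ and $\mathsf L=s\mathsf G-mr$. Then

$$\delta_{k,\gamma}(\varepsilon)=\mathbb E(1-e^{\varepsilon-\mathsf L})_+\le\Pr[\mathsf L>\varepsilon].$$

(a) Laurent and Massart (2000) show that $\Pr[\chi_k^2>k+2\sqrt{kt}+2t]\le e^{-t}$. Take $t=\log(1/\delta)$, and use $2\mathsf G\sim\chi_k^2$ and $s-r\le s^2/2$. This gives $\Pr[\mathsf L>\varepsilon]\le\delta$ for the $\varepsilon$ in (2). That $\varepsilon$ is at least $\varepsilon_0$, because $\sqrt{kt}+t\ge1$.

(b) We first show that

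$$\delta_{k,\gamma}(\varepsilon_0)\ge\min\{1,\varepsilon_0\}/224.\tag{9}$$

Let $\mathsf U=(\mathsf G-m-1)_+$, so that $\mathbb E\mathsf U^2\le m$. The density $g$ of $\mathsf G$ satisfies $g(y+1)/g(y)=e^{-1}(1+1/y)^{m-1}\ge1/(e\sqrt3)$ for $y\ge m\ge\frac12$. With Stirling's bound, this gives

$$\mathbb E\mathsf U\ge\frac{\mathbb E(\mathsf G-m)_+}{e\sqrt3}=\frac{m^me^{-m}}{e\sqrt3\,\Gamma(m)}\ge\frac{e^{-7/6}\sqrt m}{\sqrt{6\pi}}\ge\frac{\sqrt m}{14}.$$

Put $x=s\sqrt m$. By $1-e^{-y}\ge y/(1+y)$ and Cauchy–Schwarz,

$$\delta_{k,\gamma}(\varepsilon_0)=\mathbb E(1-e^{-s\mathsf U})\ge\frac{s(\mathbb E\mathsf U)^2}{\mathbb E\mathsf U+s\,\mathbb E\mathsf U^2}\ge\frac x{14+196x}.$$

If $x\ge\frac12$, this is at least $1/224$. Otherwise it is at least $x/112$, while $\varepsilon_0\le x^2/2+\sqrt2x\le2x$. This proves (9).

For $\varepsilon\ge\varepsilon_0$, the equivalence in (b) follows from Definition 1. For $\varepsilon<\varepsilon_0$, (9) gives $\delta<\delta_{k,\gamma}(\varepsilon_0)$. Since $H_\varepsilon$ is nonincreasing in $\varepsilon$, both sides of the equivalence are then false. ∎

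## Appendix C: Proof of Theorem 1

**Noise.** The function $\nu$ is a maximum of affine functions, so it is convex. It vanishes on $[b,\infty)$, and $\nu(0)=2b/(3\sqrt3)$. Hence $0\le\nu(a)\le\frac2{3\sqrt3}(b-a)_+$, which gives the stated matrix bounds.

**A scalar inequality.** Let $f(a)=a+\nu(a)>0$ and $\omega(t)=2\operatorname{arcsinh}(t/(2b))$. Substituting $t=b(1/w-w)$, so that $w^2=e^{-\omega(t)}$, gives

$$f(a)=\max_{0<w\le1}w^2\big(a+b(1/w-w)\big)=\max_{t\ge0}\,(a+t)e^{-\omega(t)}.\tag{10}$$

In particular, $f$ is nondecreasing. On $[0,\infty)$ the function $\omega$ is concave with $\omega(0)=0$, so it is subadditive. For $a'\le a$ and $t\ge0$,

$$f(a')\ge(a+t)e^{-\omega(a-a'+t)}\ge e^{-\omega(a-a')}(a+t)e^{-\omega(t)}.$$

Maximizing over $t$ gives $0\le\log(f(a)/f(a'))\le\omega(a-a')$. Since $j(e^\ell)=4\sinh^2(\ell/2)$,

$$\frac{f(a)}{f(a')}+\frac{f(a')}{f(a)}-2\le\frac{(a-a')^2}{b^2}.\tag{11}$$

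**Privacy.** The output rows are i.i.d. $\mathcal N(0,f(A))$. Let $A=\sum_ia_iu_iu_i^\top$ and $A'=\sum_la'_lv_lv_l^\top$ be spectral decompositions of the Gram matrices of two neighbors. Using $\sum_{i,l}\langle u_i,v_l\rangle^2=d$ and (11),

$$\begin{aligned}J(f(A),f(A'))&=\sum_{i,l}\langle u_i,v_l\rangle^2\Big(\frac{f(a_i)}{f(a_l')}+\frac{f(a'_l)}{f(a_i)}-2\Big)\\&\le b^{-2}\sum_{i,l}\langle u_i,v_l\rangle^2(a_i-a_l')^2=b^{-2}\|A-A'\|_F^2.\end{aligned}$$

Here $A-A'=\pm xx^\top$ with $\|x\|\le1$, so Lemma 1 applies.

**Exactness.** If $n\ge\gamma+1$, there are neighbors with $A'=(\gamma-\frac32)e_1e_1^\top$ and $A=(\gamma-\frac12)e_1e_1^\top$. Since $\gamma-\frac12\ge b$, we have $f(\gamma-\frac12)=\gamma-\frac12$.

At $a=\gamma-\frac32$ we have $a^2+3b^2=(2\gamma-\frac32)^2$. The maximizer is therefore $w=(\gamma-1)/b=\mu^{-1/2}$, which corresponds to $t=1$ in (10). Thus $f(\gamma-\frac32)=(\gamma-\frac12)/\mu$, and $f(A')^{-1}f(A)$ has eigenvalues $\mu,1,\dots,1$. ∎

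## Appendix D: Proof of Theorem 2

Let $c=1/r$ and $a=v^\top Av$, so that $v^\top\nu(A)v=\nu(a)$. We may assume $a<c$, since otherwise $\nu(a)=0$.

Multiplying the output by $v$ gives $k$ i.i.d. centered Gaussians with variance $v^\top(A+V(X))v$. By Appendix A, both divergences increase strictly with the variance ratio above 1, as long as they are finite. By post-processing, this variance therefore changes by a factor of at most $\mu=e^{1/c}$ between neighbors.

Let $q$ be an integer nearest to $c-a$, so that $0\le q\le\gamma$. Write $a+q=c(1+y)$, with $|y|\le1/(2c)<1$. Replacing $q$ zero rows by $v$ makes the variance at least $a+q$. Using $(1+y)e^{-y}\ge1-y^2$,

$$a+v^\top V(X)v\ge(a+q)e^{-q/c}=ce^{a/c-1}(1+y)e^{-y}\ge ce^{a/c-1}-\frac1{4c}.$$

Let $\nu_1(t)=\max_{0\le w\le1}(1-w^2)(w-t)$. Since $b\le c$, we have $\nu(a)\le c\,\nu_1(a/c)$. Also $\kappa/(4c)\le1/(2\gamma)$, because $c\ge b\ge\gamma/\sqrt2$. It therefore suffices to prove

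$$\Delta(t):=\kappa(e^{t-1}-t)-\nu_1(t)\ge0\quad\text{on }[0,1].$$

The maximizer $w\in[1/\sqrt3,1]$ satisfies $t=(3w-1/w)/2$. Hence $\nu_1'=w^2-1$ and $\nu_1''=4w^3/(3w^2+1)$. Direct evaluation gives $\Delta(0)=\Delta(1)=\Delta'(1)=0$.

Put $h(t)=\log\big(\nu_1''(t)/(\kappa e^{t-1})\big)$. Then $h(0)=0$, $h(1)<0$, and

$$h'(t)=\frac{6w(1+w^2)}{(3w^2+1)^2}-1.$$

The derivative of this expression in $w$ has the sign of $1-6w^2-3w^4$, which is negative. So $h$ is concave, and there is a $t_0$ with $h\ge0$ on $[0,t_0]$ and $h\le0$ on $[t_0,1]$.

On $[t_0,1]$, $\Delta$ is convex with $\Delta(1)=\Delta'(1)=0$, so it is nonnegative. On $[0,t_0]$, it is concave and nonnegative at both endpoints, so it is nonnegative there too. ∎

## Appendix E: Proof of Theorem 3

**The weights as a fixed point.** For $u\in[0,1]^n$, define

$$M_u(s)=\sigma^2I+\sum_i\min\{s,u_i\}\,x_ix_i^\top,\qquad\Phi_X(u)_i=\max\Big\{t\in[0,1]:\int_0^tx_i^\top M_u(s)^{-1}x_i\,ds\le r\Big\}.$$

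By construction, the final weights satisfy $w=\Phi_X(w)$, and $M=M_w$.

This fixed point is unique. Suppose $u\ne u'$ are both fixed points. Let $t$ be the smallest value of $\min\{u_i,u_i'\}$ over the indices where they differ, say $t=u_i<u_i'$. Then $M_u=M_{u'}$ on $[0,t]$. Since $t<1$, the integral for row $i$ equals $r$ at time $t$, and in particular $x_i\ne0$. Its integral under $M_{u'}$ then exceeds $r$ at time $u_i'$, a contradiction.

Matrix inversion reverses the semidefinite order, so $\Phi_X$ is coordinatewise monotone. By the Knaster–Tarski theorem, any $u\le\Phi_X(u)$ lies below a fixed point. Thus

$$u\le\Phi_X(u)\implies u\le w.\tag{12}$$

**Monotonicity in the data.** Let $X'$ be $X$ with row $l$ zeroed, and let $w'$ and $M'$ be its weights and matrices. Let $u$ be $w'$ with its $l$-th entry set to 0. The matrix $M_u$, formed from $X$, equals $M'$. Hence $\Phi_X(u)_i=u_i$ for $i\ne l$, and $\Phi_X(u)_l\ge0=u_l$. By (12),

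$$w_i\ge w_i'\quad(i\ne l),\qquad M(s)\succeq M'(s)\quad(0\le s\le1).\tag{13}$$

**The determinant.** The final charge of row $i$ is

$$c_i=\int_0^{w_i}x_i^\top M(s)^{-1}x_i\,ds=\min\Big\{r,\int_0^1x_i^\top M(s)^{-1}x_i\,ds\Big\}.$$

For all but finitely many $s$, we have $\frac d{ds}\log\det M(s)=\sum_{i:w_i>s}x_i^\top M(s)^{-1}x_i$. Integrating gives

$$\log\det(M(1)/\sigma^2)=\sum_ic_i.\tag{14}$$

By (13), $c_i\le c_i'$ for $i\ne l$. Also $c_l\le r$ and $c_l'=0$. Hence $\log\det M(1)-\log\det M'(1)\le r$.

**Part (a).** By (13) and the last inequality, the eigenvalues of $M'(1)^{-1}M(1)$ have the form $e^{\ell_i}$, with $\ell_i\ge0$ and $\sum_i\ell_i\le r$. The function $2\cosh\ell-2$ is increasing and superadditive on $[0,\infty)$. Therefore

$$J(M(1),M'(1))=\sum_i(2\cosh\ell_i-2)\le2\cosh r-2=b^{-2}.$$

The output rows are i.i.d. $\mathcal N(0,M(1))$, so Lemma 1 gives privacy.

For exactness, let $X'=0$, and let $X$ have one nonzero row $x$ with $\|x\|^2\ge\sigma^2(\mu-1)$. Its charge reaches $r$. By (14), the eigenvalues are $\mu,1,\dots,1$.

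**Part (b).** Let $X\in\mathcal G(N,C)$ and $\sigma\ge\sigma_N$. Since $\sigma^2I+sA\succeq\sigma^2I+sNx_ix_i^\top$,

$$\int_0^1x_i^\top(\sigma^2I+sA)^{-1}x_i\,ds\le\int_0^1\frac{\|x_i\|^2\,ds}{\sigma^2+sN\|x_i\|^2}\le\frac1N\log\Big(1+\frac{NC^2}{\sigma^2}\Big)\le r.$$

So the all-ones vector is the fixed point. For the statement about subsets, add the remaining rows one at a time and apply (13).

**Part (c).** Every row with $w_i<1$ has $c_i=r\ge1/\gamma$. The claim follows from (14) and $M(1)\preceq\sigma^2I+A$. ∎

## Appendix F: Proof of Theorem 4

Let $X_q$ have $q$ rows equal to $Ce_1$ and all other rows zero, and let $P_q$ be the corresponding output law. Both $X_0$ and $X_N$ belong to $\mathcal G(N,C)$.

Fix $\alpha\in(1,\gamma)$. By Hölder's inequality, every event $E$ satisfies

$$P_q(E)\le\big(e^{\varphi(\alpha;k,\gamma)}P_{q-1}(E)\big)^{1-1/\alpha}.$$

Iterating gives $P_N(E)\le K\,P_0(E)^{\vartheta}$, where $\vartheta=(1-1/\alpha)^N$ and $K<\infty$ does not depend on $E$.

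Let $E$ be the event that the first entry of the output exceeds $t>0$. This entry is $\mathcal N(0,\sigma^2)$ under $P_0$ and $\mathcal N(0,\sigma^2+NC^2)$ under $P_N$. Since $P_N(E)>0$, we must have $\sigma>0$. Take logarithms, divide by $t^2/2$, and let $t\to\infty$ to obtain

$$\frac1{\sigma^2+NC^2}\ge\frac{\vartheta}{\sigma^2}.$$

As $\alpha\uparrow\gamma$, $\vartheta$ tends to $\mu^{-N}$. Thus $\mu^N\sigma^2\ge\sigma^2+NC^2$, that is, $\sigma\ge\sigma_N$. ∎
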